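# The Price of Merging in Softmax-Gated Gaussian Mixture of Experts: Root-N Rates Without Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax-gated Gaussian mixture of experts (SGMoE) can be estimated at nearly the rate $N^{-1/2}$ by fitting too many experts once and merging them along a dendrogram. We determine what this shortcut costs. With $D$ covariates and $m\le D/2$ spare experts, we exhibit an open set of well-separated models on which the asymptotic Kullback–Leibler error has order $D/N$ for the exact fit, $mD/N$ for the over-fit, and $m^2D/N$ after merging. Merging can therefore be much worse than keeping the spare experts. The merged routing shares and log-variances have joint error of order $m\sqrt{D/N}$, against $N^{-1/2}$ for the exact fit, so a single spare expert already costs a factor $D$ in efficiency. These results concern maximum likelihood fits in which some true expert is fitted once. This is automatic with fewer than twice the true number of experts, the range in which the model is identifiable. We also show that the existing merge operator is the only stable rule with its symmetries. A correction that uses the covariates, but no responses and no refitting, restores full efficiency.

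## 1 INTRODUCTION

**Over-Fit, Then Merge.** Redundant components slow down parameter estimation in mixtures (Chen, 1995; Ho and Nguyen, 2016) and in SGMoE (Nguyen et al., 2023). D. Do et al. (2024) showed that merging the fitted atoms along a dendrogram recovers a near-parametric rate. The method has been extended to Gaussian gates (Thai et al., 2025), to SGMoE (T. H. Do et al., 2025), and to multinomial experts (Tran et al., 2026). For SGMoE, T. H. Do et al. (2025) bound the merged error by $C(\log N/N)^{1/2}$ with $C$ unspecified. They propose a single over-sized fit as a statistically efficient replacement for a sweep over model sizes.

**Likelihood in Singular Models.** An over-fitted maximum likelihood estimator (MLE) behaves like the projection of Gaussian noise onto a cone (Chernoff, 1954; Liu and Shao, 2003). Le et al. (2026) study weak limits of parameter estimates in strongly identifiable mixtures, a class that excludes SGMoE. Fukumizu (1999) expressed the error of over-sized linear networks through the top eigenvalues of a random matrix. We borrow both the cone and the eigenvalue viewpoints. Zhang and Zhang (2026) found the exact order of cancellation among colliding Gaussian experts. They also observed that duplicating every expert with a common shift of the gate slope leaves the density unchanged, so identifiability fails at twice the true size.

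**Merging Routers.** In neural mixtures of experts, Lasby et al. (2025) bound the approximation error of merging functionally different experts, and Huang et al. (2026) study the mismatch caused by averaging softmax logits. In our setting the merged experts are copies of one true expert. There is no approximation error, and the loss is entirely statistical.

**The Gap.** To our knowledge, the existing rate guarantees for merged SGMoE estimators are upper bounds in $N$ alone. They leave open whether merging recovers the accuracy of the exact fit, and even whether it improves the over-fitted density.

**Contributions.** We show that the merged estimator is never asymptotically equivalent to the exact-fitted MLE, and we identify the difference (Theorem 1). Our main result gives matching upper and lower bounds on its size (Theorem 2 and Table 1). No other stable, unit-free merge rule exists (Theorem 3), whereas a rule that consults the covariates is efficient (Theorem 4).

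*Table 1: Asymptotic orders under Condition S, with $m$ spare experts.*

| Estimator | $N\times$ KL error | $\sqrt N\times$ error in shares and log-variances |
|---|---|---|
| Exact fit | $D$ | $O_P(1)$ |
| Over-fit | $mD$ | not defined before merging |
| **Merged** | $m^2D$ | $m\sqrt D$ |
| Corrected merge | $D$ | $O_P(1)$ |

**SGMoE Setting.** A mixing measure $G$ is a finite family of atoms $(\omega_{0i},\omega_{1i},a_i,b_i,\sigma_i)$, with conditional density
$$p_G(y\mid x)=\sum_i\frac{e^{\omega_{0i}+\omega_{1i}^\top x}}{\sum_l e^{\omega_{0l}+\omega_{1l}^\top x}}\,\mathcal N(y\mid a_i^\top x+b_i,\sigma_i).$$
Here $\sigma_i$ is a variance. We observe $N$ independent copies of $(X,Y)$, where $X\in\mathbb R^D$ has a density with bounded support and $Y\mid X\sim p_0:=p_{G_0}$. The truth has $K_0\ge2$ atoms with pairwise distinct experts $(a_k^0,b_k^0,\sigma_k^0)$. We fit at most $K=K_0+m$ atoms.

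Fitted atoms lie in a compact box $\Theta$, with variances bounded away from zero and the true atoms in its interior. Gate intercepts range over $[-R,R]$, where
$$R>\max_k|\omega_{0k}^0|+\log(1/\underline w_K) \tag{1}$$
and $\underline w_K\le 1/K$ is the smallest weight in the Gauss–Hermite rules with at most $K$ nodes. This leaves room to split a true atom. We call the fitted class $\mathcal O_K$.

**Practical Implication.** Exact-fit standard errors should not be attached to merged estimates. In the setting of Theorem 2, the resulting confidence region for shares and variances has limiting coverage exponentially small in $D$. The correction (7) repairs this.

**Paper Organization.** Section 2 defines the estimators. Section 3 states the results and sketches the main proof, and Section 4 discusses limitations. Full proofs are in the appendices.

**Notation.** Put $\mathrm{KL}(G)=\mathbb E\log(p_0/p_G)$. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the true law. We write $\Pi_{\mathcal V}$ for orthogonal projection onto $\mathcal V$, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{He}_j$ for the probabilists' Hermite polynomials. With $Z$ the latent true label, set
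$$\pi_k=\mathbb P(Z=k\mid X),\qquad \tau_k=\mathbb P(Z=k\mid X,Y),\qquad \xi_k=\frac{Y-a_k^{0\top}X-b_k^0}{\sqrt{\sigma_k^0}}.$$

## 2 PRELIMINARIES

**Voronoi Cells and the Anchored MLE.** The cell $\mathbb A_k$ contains the fitted atoms whose expert $(a_i,b_i,\sigma_i)$ is nearest to the $k$th true expert, with ties broken by index. A *budget* is a vector $\mathbf M=(M_1,\dots,M_{K_0})$ of positive integers with sum $K$ and with $M_{k_*}=1$ for some index $k_*$, called the *anchor*. Let $\mathcal O_{\mathbf M}\subset\mathcal O_K$ consist of the measures with $1\le|\mathbb A_k|\le M_k$ for all $k$.

Fix any nonempty family of budgets. The *anchored MLE* $\widehat G_N$ maximizes $\sum_n\log p_G(Y_n\mid X_n)$, up to $o_P(1)$, over the union of their classes. Two cases are of interest.

- If $K<2K_0$, the ordinary MLE over $\mathcal O_K$ is an anchored MLE with probability tending to one (Lemma 1).
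- For any $K$, a single budget fixes how many fitted experts each true expert may receive. The initialization in the simulations of T. H. Do et al. (2025) makes a similar allocation.

The anchor excludes the non-identifiability found by Zhang and Zhang (2026).

**The Merge Operator.** In a cell, let $w_i=e^{\omega_{0i}}/\sum_le^{\omega_{0l}}$. The operator of T. H. Do et al. (2025) returns
$$
\begin{gathered}
e^{\omega_{0*}}=\sum_ie^{\omega_{0i}},\qquad \omega_{1*}=\sum_iw_i\omega_{1i},\qquad b_*=\sum_iw_ib_i,\\
a_*=\sum_iw_i\{a_i+(\omega_{1i}-\omega_{1*})(b_i-b_*)\},\qquad \sigma_*=\sum_iw_i\{\sigma_i+(b_i-b_*)^2\}.
\end{gathered}\tag{2}
$$
A pairwise merge adds the vectors $e^{\omega_0}(1,\omega_1,b,a+b\omega_1,\sigma+b^2)$, so the order of merging is immaterial.

Let $\vartheta(G)$ be the $K_0$-expert parameter obtained by merging each cell, translated so that the last gate is zero. Put $\vartheta_0=\vartheta(G_0)$. The *merged estimator* is $\widehat\vartheta^{\rm m}=\vartheta(\widehat G_N)$. With probability tending to one, it is level $K_0$ of the dendrogram (Lemma 1). Our lower bounds thus grant the method the correct order. We write $\widehat\vartheta^{\rm e}$ for the exact-fitted MLE, the case $K=K_0$.

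**Offsets.** For $i\in\mathbb A_k$, define
$$u_i=\omega_{1i}-\omega_{1*},\qquad v_i=\frac{a_i-a_*}{\sqrt{\sigma_k^0}},\qquad \beta_i=\frac{b_i-b_*}{\sqrt{\sigma_k^0}},\qquad s_i=\frac{\sigma_i-\sigma_*}{\sigma_k^0},$$
$$\Gamma_k(x,z)=\sum_{i\in\mathbb A_k}w_i\exp\{(u_i+zv_i)^\top x+\beta_iz+s_iz^2/2\}.$$
Equations (2) say exactly that $\Gamma_k-1$ has no terms in $1,x_l,z,x_lz,z^2$. Let $A_{kj}\in\mathbb R$ and $B_{kj}\in\mathbb R^D$ be the coefficients of $z^j$ and $xz^j$ in $\Gamma_k$.

**Fact 1** (Zhang and Zhang, 2026, Theorem 2.2). *Let $w_1,\dots,w_M>0$ sum to one. If $\sum_iw_ie^{\beta_iz+s_iz^2/2}=1+O(z^{2M+1})$ with real $\beta_i,s_i$, then all $\beta_i$ and $s_i$ vanish.*

Our weights satisfy $w_i\ge e^{-2R}/K$. Compactness and the scaling $(\beta,s)\mapsto(\lambda\beta,\lambda^2s)$ therefore give, for $M_k\ge2$,
$$\max_{i\in\mathbb A_k}\big(|\beta_i|^{2M_k}+|s_i|^{M_k}\big)\le C(K,R)\max_{3\le j\le2M_k}|A_{kj}|. \tag{3}$$

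**Scores.** For a polynomial $P(x,z)=\sum_jf_j(x)z^j$, set
$$\Lambda_k[P]=\tau_k\sum_jf_j(X)\,\mathrm{He}_j(\xi_k)-\pi_kf_0(X).$$
The score $S$ of the exact-fitted model at $\vartheta_0$ satisfies
$$\Delta^\top S=\sum_k\Lambda_k\Big[\Delta\omega_{0k}+\Delta\omega_{1k}^\top x+\frac{\Delta b_k+\Delta a_k^\top x}{\sqrt{\sigma_k^0}}\,z+\frac{\Delta\sigma_k}{2\sigma_k^0}\,z^2\Big].$$
Let $\mathcal T$ be the span of its coordinates. The Fisher information $I=\mathbb ESS^\top$ is nonsingular by Lemma 1.

## 3 THE PRICE OF EXPERT AGGREGATION IN SGMOE

### 3.1 What Does a Merge Discard?

The spread of the slopes inside a cell is the positive semidefinite matrix
$$Q_k=\frac12\sum_{i\in\mathbb A_k}w_i\binom{u_i}{v_i}\binom{u_i}{v_i}^{\!\top}\in\mathbb R^{2D\times2D}.$$
Write $q_Q(x,z)=\binom{x}{zx}^{\!\top}Q\binom{x}{zx}$. For $G\in\mathcal O_{\mathbf M}$, the leading part of the fit that merging discards is
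$$g(G)=\sum_{k:M_k\ge2}\Lambda_k\Big[\sum_{j=3}^{2M_k}A_{kj}z^j+\sum_{j=2}^{M_k+1}B_{kj}^\top x\,z^j+q_{Q_k}\Big]. \tag{4}$$

**Theorem 1** (First-order effect of merging). *For every $G_0$ and every $K\ge K_0$, we have $\|g(\widehat G_N)\|=O_P(N^{-1/2})$ and*
$$\widehat\vartheta^{\rm m}=\widehat\vartheta^{\rm e}-I^{-1}\langle S,g(\widehat G_N)\rangle+o_P(N^{-1/2}), \tag{5}$$
*where $\sqrt N(\widehat\vartheta^{\rm e}-\vartheta_0)\Rightarrow\mathcal N(0,I^{-1})$. If $K>K_0$, then $\sqrt N(\widehat\vartheta^{\rm m}-\widehat\vartheta^{\rm e})$ does not tend to zero in probability.*

### 3.2 Sharp Dependence on Dimension and Spare Experts

The *routing share* $\bar\pi_k$ of an expert is its gate probability averaged over $X$. We track the parameter
$$\Psi(\vartheta)=(\bar\pi_k,\log\sigma_k)_{k\le K_0},$$
whose dimension does not grow with $D$.

**Condition S.** For constants $L$ and $c_0$:

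1. $X$ is uniform on $[-\sqrt3,\sqrt3]^D$.
2. $\|(\omega_{0k}^0,\omega_{1k}^0)\|\le L$ and $\|\omega_{1k}^0\|\le c_0\sqrt m$ for all $k$.
3. The experts overlap little: $\mathbb E(1-\tau_Z)\le c_0\,81^{-K}$.

These conditions allow an open set of truths. For any distinct regression hyperplanes, crossing or not, the third holds once the variances are small enough.

**Theorem 2** (The price of merging). *Fix $K_0\ge2$, $L>0$, and, for each $K$, an intercept range $R=R_K>L+\log(1/\underline w_K)$. There are positive constants $c_0,c,C,D_0$, depending only on these choices, with the following property. Suppose that $D\ge D_0$, $1\le m\le D/2$, and Condition S holds. Then, with probability at least $1-e^{-cD}-o(1)$ as $N\to\infty$, the four ratios*
$$\frac{N\,\mathrm{KL}(\widehat\vartheta^{\rm e})}{D},\qquad\frac{N\,\mathrm{KL}(\widehat G_N)}{mD},\qquad\frac{N\,\mathrm{KL}(\widehat\vartheta^{\rm m})}{m^2D},\qquad\frac{N\|\Psi(\widehat\vartheta^{\rm m})-\Psi(\vartheta_0)\|^2}{m^2D}$$
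*all lie in $[c,C]$. In contrast, $\sqrt N\{\Psi(\widehat\vartheta^{\rm e})-\Psi(\vartheta_0)\}$ converges to a centered Gaussian law whose covariance has norm at most $C$.*

**Interpretation.** The case $m=1$ always covers the ordinary MLE, and its relative efficiency for $\Psi$ is $O(1/D)$. For large $m$, merging multiplies the KL error by a factor of order $m$. The error has a definite sign: the proof shows that the non-anchor experts, taken together, lose routing share or variance.

### 3.3 No Other Unit-Free Rule Is Stable

A *merge rule* maps a finite family of atoms to one atom and fixes single atoms. We call it *unit-free* if it commutes with two kinds of transformation. The first adds a common vector to all atoms, keeping variances positive. The second changes the units of $x$ and $y$:
$$(\omega_0,\omega_1,a,b,\sigma)\mapsto(\omega_0,\ \lambda_1\omega_1,\ \lambda_1\lambda_2a,\ \lambda_2b,\ \lambda_2^2\sigma),\qquad\lambda_1,\lambda_2>0. \tag{6}$$

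We call the rule *stable* at $G_0$ if, for every $K$, budget and $R$, applying it cell by cell gives parameter error $O(\mathbb E|p_G/p_0-1|)$ as $\mathrm{KL}(G)\to0$ in $\mathcal O_{\mathbf M}$. This is the property by which dendrogram methods turn density rates into parameter rates.

**Theorem 3** (Uniqueness). *The operator (2) is the only unit-free merge rule that is stable at $G_0$.*

### 3.4 An Efficient Merge

Let $S_\vartheta=\nabla_\vartheta\log p_\vartheta$, and let $\widehat I$ be the Fisher information at $\widehat\vartheta^{\rm m}$ averaged over the observed covariates. Define
$$\widehat\vartheta^{\rm c}=\widehat\vartheta^{\rm m}+\widehat I^{-1}\frac1N\sum_{n=1}^N\int S_{\widehat\vartheta^{\rm m}}(X_n,y)\,p_{\widehat G_N}(y\mid X_n)\,dy. \tag{7}$$
This is Le Cam's one-step estimator (van der Vaart, 1998, Section 5.7), with the responses replaced by the over-fitted model.

**Theorem 4** (Efficiency). *For every $G_0$ and every $K\ge K_0$, $\widehat\vartheta^{\rm c}=\widehat\vartheta^{\rm e}+o_P(N^{-1/2})$.*

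### 3.5 Proof Sketch

The matrices $Q_k$ let the model fit noise by positive semidefinite quadratic forms of rank about $m$. The relevant noise matrix has at least $m$ eigenvalues of average size $\sqrt D$, so such forms gain order $mD$ in log-likelihood. A Gauss–Hermite construction shows that this gain can be collected on top of almost all other available gains. This forces $\sum_k\operatorname{tr}Q_k$ to have order $m\sqrt{D/N}$.

Before merging, the intercepts and variances offset the means of these quadratic forms, so the density error involves only their Frobenius norms. Merging deletes the forms but keeps the compensation, which has the size of their traces. The squared trace exceeds the squared Frobenius norm by a factor of order $m$.

## 4 CONCLUSION

The root-$N$ guarantee for the SGMoE dendrogram cannot be improved to efficiency. Under Condition S, the error in shares and log-variances has exact order $m\sqrt{D/N}$. The lost accuracy can be recovered from the over-fitted model and the covariates.

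Our bounds let $N\to\infty$ with $D$ and $K$ fixed, and they do not say how large $N$ must be. They do not determine how the error divides between shares and variances. For $K\ge2K_0$ they concern the anchored MLE only.

# Supplementary Materials

## A LOCAL GEOMETRY OF THE LIKELIHOOD

Constants in this appendix may depend on the whole model, including $D$ and $K$.

Let $\mathcal H$ be the finite-dimensional space of sums $\sum_k\Lambda_k[P_k]$ with $\deg_xP_k\le2$ and $\deg_zP_k\le2K$. Its elements have mean zero. Define $W_N\in\mathcal H$ by
$$\langle W_N,h\rangle=N^{-1/2}\sum_nh(X_n,Y_n),\qquad h\in\mathcal H.$$
Then $W_N$ converges in law to a standard Gaussian vector $W$ of $\mathcal H$. Put
$$J(h)=2\langle W_N,h\rangle-\|h\|^2,\qquad h(G)=(\vartheta(G)-\vartheta_0)^\top S+g(G).$$

**Lemma 1** (Identification).

*(a) $\sum_k\Lambda_k[P_k]=0$ if and only if all $P_k$ equal one polynomial in $x$ alone.*

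*(b) If $\mathrm{KL}(G)\to0$ in $\mathcal O_K$, all cells are eventually nonempty. If also $G\in\mathcal O_{\mathbf M}$, then $\vartheta(G)\to\vartheta_0$, all offsets tend to zero, and level $K_0$ of the dendrogram is eventually $\vartheta(G)$.*

*(c) The KL errors of the ordinary and anchored MLEs tend to zero in probability.*

*Proof.* (a) Write $P_k=\sum_jf_{kj}z^j$ and $f=\sum_k\pi_kf_{k0}$. The relation reads
$$\sum_k\tau_k\Big\{\sum_jf_{kj}\mathrm{He}_j(\xi_k)-f\Big\}=0.$$
For almost every $x$, the true Gaussian densities are distinct. Their polynomial multiples are linearly independent, as one sees by comparing tails. Hence $f_{kj}=0$ for $j\ge1$ and $f_{k0}=f$ for all $k$, almost surely. Since $X$ has a density, the $P_k$ agree as polynomials. The converse is immediate.

(b) Any limit point has density $p_0$ and positive weights. By the same independence, each of its experts is a true expert and each true expert occurs. In the anchored case, comparing cell $k$ with the anchor's single atom $i_*$ gives
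$$\sum_{i\in\mathbb A_k}e^{\omega_{0i}-\omega_{0i_*}+(\omega_{1i}-\omega_{1i_*})^\top x}=e^{\omega^0_{0k}-\omega^0_{0k_*}+(\omega^0_{1k}-\omega^0_{1k_*})^\top x}.$$
Distinct exponentials are linearly independent, so the slopes in each cell coincide and the merged parameter is $\vartheta_0$.

The dendrogram repeatedly merges the pair that minimizes
$$(e^{-\omega_{0i}}+e^{-\omega_{0l}})^{-1}\big\{\|(\omega_{1i}-\omega_{1l},b_i-b_l)\|^2+\|(a_i-a_l,\sigma_i-\sigma_l)\|\big\}.$$
This tends to zero within cells and stays bounded below across cells, also after partial merges. So the cells are merged first.

(c) Each class contains $G_0$, and the uniform law of large numbers applies on $\mathcal O_K$. ∎

If $K<2K_0$ and all cells are nonempty, some cell is a singleton. This justifies the claim about the ordinary MLE in Section 2.

**Lemma 2** (Expansion). *As $\mathrm{KL}(G)\to0$ in $\mathcal O_{\mathbf M}$, we have $\mathrm{KL}(G)=(\frac12+o(1))\|h(G)\|^2$ and, for every $\eta>0$,*
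$$\sup_{x,y}e^{-\eta y^2}\Big|\frac{p_G-p_{\vartheta(G)}}{p_0}-g(G)\Big|=o(\|h(G)\|). \tag{8}$$
*For random $G_N\in\mathcal O_{\mathbf M}$ with $\mathrm{KL}(G_N)=o_P(1)$, and $h_N=\sqrt N\,h(G_N)$,*
$$2\sum_n\log\frac{p_{G_N}}{p_0}(Y_n\mid X_n)=J(h_N)+o_P(1+\|h_N\|^2). \tag{9}$$

*Proof.* We treat each of the finitely many patterns of cell sizes separately.

**Step 1: Sizes of the offsets.** Let $\varepsilon$ be the sum of $\|\vartheta-\vartheta_0\|$ and all $|A_{kj}|$, $\|B_{kj}\|$, $\operatorname{tr}Q_k$ occurring in (4). The anchor has no quadratic term. By Lemma 1(a), $h(G)$ therefore determines linearly $\vartheta-\vartheta_0$, the $A_{kj}$, the $B_{kj}$, and the diagonal blocks of each $Q_k$. Thus $\varepsilon\asymp\|h(G)\|$. With $\delta=\varepsilon^{1/(2M_k)}$, the definition of $Q_k$ and (3) give
$$u_i,v_i=O(\varepsilon^{1/2}),\qquad\beta_i=O(\delta),\qquad s_i=O(\delta^2).$$

**Step 2: Density decomposition.** We have $\partial_a\mathcal N=x\,\partial_b\mathcal N$ and $\partial_\sigma\mathcal N=\frac12\partial_b^2\mathcal N$. The contribution of cell $k$ to the numerator of $p_G$ thus has the following Taylor series in the offsets:
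$$e^{\omega_{0*}+\omega_{1*}^\top x}\,\Gamma_k\big(x,\sqrt{\sigma_k^0}\,\partial_b\big)\,\mathcal N(y\mid a_*^\top x+b_*,\sigma_*).$$
Truncate it at order $2K$ with integral remainder. Apart from the constant term, the terms cancelled by (2), and the terms in (4), every monomial in the offsets is $o(\varepsilon)$. Indeed, monomials with zero, one, two, or at least three factors from $(u_i,v_i)$ are respectively
$$O(\delta^{2M_k+1}),\qquad O(\varepsilon^{1/2}\delta^{M_k+1}),\qquad O(\varepsilon\delta),\qquad O(\varepsilon^{3/2}).$$
The monomials in the remainder are $O(\delta^{2K+1})$.

The denominator is the integral of the numerator over $y$. Writing $\Delta$ for the change from $\vartheta$ to $G$,
$$p_G-p_\vartheta=\frac{\Delta\mathrm{Num}-p_\vartheta\,\Delta\mathrm{Den}}{\mathrm{Den}_G}.$$
Expanding also $p_\vartheta-p_0$ by the mean value formula, we obtain
$$\rho:=p_G/p_0-1=\gamma^\top F_\theta(x,y),\qquad\theta=(\vartheta,w,\text{offsets}),$$
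with $F_\theta$ smooth in $\theta$. Each entry of $\gamma$ is either a coefficient of $h(G)$ or $o(\varepsilon)$. At $\vartheta_0$ with zero offsets, the entries of $F_\theta$ of the first kind are the corresponding coordinates of $S$ and functions $\Lambda_k[x^\alpha z^j]$, whatever $w$ is.

On a sufficiently small neighborhood, each Gaussian density that occurs is within a factor $Ce^{\eta y^2}$ of a true one. Hence $F_\theta$, $p_0/p_G$ and their first derivatives in $\theta$ are $O(e^{\eta y^2})$, for any prescribed $\eta>0$. This proves (8).

**Step 3: Likelihood.** Put $\chi_l=\int_0^1t^l(1+t\rho)^{-1}dt$. Then $\log(1+\rho)=\rho\chi_0$ and $\rho-\log(1+\rho)=\rho^2\chi_1$. Since $\mathbb E\rho=0$, dominated convergence gives
$$\mathrm{KL}(G)=\mathbb E\rho^2\chi_1=\tfrac12\|h(G)\|^2+o(\varepsilon^2).$$
The functions $F_\theta\chi_0$ are Lipschitz in $\theta$ with a square-integrable constant, so they form a Donsker class (van der Vaart, 1998, Example 19.7). By asymptotic equicontinuity, the centered log-likelihood ratio equals $\langle W_N,h_N\rangle+o_P(\|h_N\|)$. This gives (9). ∎

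The next lemma builds on Gauss–Hermite moment matching, as used by Wu and Yang (2020) and Zhang and Zhang (2026). It shows that the same spare atoms can realize linear and quadratic perturbations at once.

**Lemma 3** (Attainable directions). *Define*
$$\mathcal L=\mathcal T+\operatorname{span}\{\Lambda_k[x_lz^j]:k\le K_0,\ l\le D,\ 2\le j\le M_k\}.$$
*Let $h=\ell+\sum_k\Lambda_k[x^\top C_kx]$, where $\ell\in\mathcal L$ and $C_k\succeq0$ has rank at most $M_k-1$. There are $G_N\in\mathcal O_{\mathbf M}$ with $\sqrt N\,h(G_N)\to h$, uniformly over bounded $(\ell,C_k)$.*

*Proof.* Put $\varepsilon=N^{-1/2}$ and write $\ell=\Delta^\top S+\sum_{k,j}\Lambda_k[d_{kj}^\top xz^j]$. Take $\vartheta=\vartheta_0+\varepsilon\Delta$.

In a cell with $M=M_k\ge2$, let $(\zeta_i,w_i)$ be the $M$-point Gauss–Hermite rule, which is exact through degree $2M-1$. Write $C_k=\sum_{j=1}^{M-1}c_jc_j^\top$ and set
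$$\delta=\varepsilon^{1/(2M-1)},\qquad\beta_i=\delta\zeta_i,\qquad s_i=-\delta^2,\qquad u_i=\sqrt{2\varepsilon}\sum_{j=1}^{M-1}c_j\frac{\mathrm{He}_j(\zeta_i)}{\sqrt{j!}}.$$
Then $\sum_iw_iu_i=0$ and $\frac12\sum_iw_iu_iu_i^\top=\varepsilon C_k$. Since $e^{\beta_iz+s_iz^2/2}=\sum_j\mathrm{He}_j(\zeta_i)(\delta z)^j/j!$, we have $A_{kj}=0$ for $1\le j<2M$ and $A_{k,2M}=o(\varepsilon)$. Moreover,
$$B_{kj}=\frac{\delta^j}{j!}\sum_iw_iu_i\mathrm{He}_j(\zeta_i)+\frac{\delta^{j-1}}{(j-1)!}\sum_iw_iv_i\mathrm{He}_{j-1}(\zeta_i).$$

The matrix $(\mathrm{He}_{j-1}(\zeta_i))_{i,j\le M}$ is invertible. We may thus choose the $v_i$ so that $B_{k1}=0$ and $B_{kj}=\varepsilon d_{kj}$ for $2\le j\le M$. They satisfy
$$v_i=O(\delta\sqrt\varepsilon+\varepsilon\delta^{1-M})=o(\sqrt\varepsilon).$$
Hence $B_{k,M+1}=O(\delta^M\sqrt\varepsilon)=o(\varepsilon)$ and $Q_k=\varepsilon\operatorname{diag}(C_k,0)+o(\varepsilon)$. The offsets satisfy (2), and by (1) the atoms lie in $\Theta$ for large $N$. ∎

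## B PROOF OF MAIN RESULTS

Write $\widehat h=\sqrt N\,h(\widehat G_N)$ and $\widehat g=\sqrt N\,g(\widehat G_N)$. Both are computed with a budget from the chosen family whose class contains $\widehat G_N$.

### B.1 Proof of Theorem 1

Comparing $\widehat G_N$ with $G_0$ in (9) gives $\widehat h=O_P(1)$, and hence $\widehat g=O_P(1)$. Comparing it with the measures of Lemma 3 gives
$$J(\widehat h)\ge J(h)-o_P(1) \tag{10}$$
for any random $h$ of the form in that lemma with tight coefficients.

**Step 1: The regular directions.** Define $\Delta=O_P(1)$ by $\Delta^\top S=\Pi_{\mathcal T}(W_N-\widehat h)$. Shift all atoms in cell $k$ by the $k$th block of $N^{-1/2}\Delta$. This preserves the offsets and increases $J$ by $\|\Delta^\top S\|^2$.

We must keep the atoms in $\Theta$. After a common translation of the gate slopes, only gate intercepts can be near the boundary. Form an auxiliary weight vector as follows: rescale the cell totals by a common factor so that they converge to $e^{\omega_{0k}^0}$, and divide each total equally within its cell. By (1), this vector stays a fixed distance from the boundary.

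Before shifting, move the weights $e^{\omega_{0i}}$ a fraction $C\|\Delta\|N^{-1/2}$ of the way toward it. For large $C$ this makes room for the shift. It preserves the ratios of cell totals and changes each $w_i$ by $O_P(N^{-1/2})$. Since the offsets tend to zero, it changes $h(G)$ by only $o_P(N^{-1/2})$.

Maximality and (9) now give $\Pi_{\mathcal T}(W_N-\widehat h)=o_P(1)$, that is,
$$\sqrt N(\widehat\vartheta^{\rm m}-\vartheta_0)^\top S=\Pi_{\mathcal T}W_N-\Pi_{\mathcal T}\widehat g+o_P(1). \tag{11}$$
For $K=K_0$ we have $\widehat g=0$, which gives the expansion and limit law of $\widehat\vartheta^{\rm e}$. Subtracting the two expansions proves (5).

**Step 2: The difference does not vanish.** Choose a budget in the family and a cell with $M_k\ge2$. Put $h=\Lambda_k[x_1^2]$. For each $\eta>0$, the event $\|W_N-h\|<\eta$ has positive limiting probability. Since $J(h')=\|W_N\|^2-\|W_N-h'\|^2$, (10) gives $\|\widehat h-h\|\le2\eta+o_P(1)$ on this event.

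Let $P_l$ be the polynomial of cell $l$ in $\widehat g$. By Lemma 1(a), there is a quadratic form $f(x)$ such that
$$P_l-\mathbf 1_{l=k}\,x_1^2=f+O(\eta)\qquad\text{for all }l.$$
Since $P_l(x,0)\ge0$, any $l\ne k$ gives $f\succeq-O(\eta)$. The anchor has $P_l=0$ and gives $f\preceq O(\eta)$. Thus $\widehat g=h+O(\eta)$.

Finally, $\Pi_{\mathcal T}h\ne0$, because $\Lambda_k[1]\in\mathcal T$ and $\langle h,\Lambda_k[1]\rangle=\mathbb EX_1^2(\tau_k-\pi_k)^2>0$, where $X_1$ here denotes the first coordinate. Taking $\eta$ small completes the proof. ∎

### B.2 Proof of Theorem 2

Constants now depend only on the choices listed in the theorem. They do not deteriorate when $c_0$ is decreased. Fix a budget with anchor $k_*$.

**Step 1: Dimension-free norms.** By Lemma 1(a), each $h\in\mathcal H$ has a unique representation $h=\sum_k\Lambda_k[\sum_jf_{kj}z^j]$ with $f_{k_*0}=0$. Define
$$\|h\|_*^2=\sum_{k,j}j!\,\|f_{kj}\|^2,\qquad\bar h=\sum_jf_{Zj}\mathrm{He}_j(\xi_Z)-\sum_k\pi_kf_{k0}.$$
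Then $h=\mathbb E(\bar h\mid X,Y)$. Since $\xi_Z$ is standard normal and independent of $(X,Z)$,
$$\|\bar h\|^2=\sum_{k<l}\mathbb E\pi_k\pi_l(f_{k0}-f_{l0})^2+\sum_k\sum_{j\ge1}j!\,\mathbb E\pi_kf_{kj}^2. \tag{12}$$

Polynomials of degree at most two under the uniform law on a convex body satisfy $\|f\|_4\le C\|f\|_2$, with an absolute constant (Bourgain, 1991). Hoeffding's lemma and Condition S give $\mathbb E(\pi_k\pi_l)^{-2}\le C$. By Hölder's inequality,
$$\|f\|^2\le(\mathbb E\pi_k\pi_lf^2)^{1/2}\,\|f\|_4\,\{\mathbb E(\pi_k\pi_l)^{-2}\}^{1/4}.$$
Therefore
$$\mathbb E\pi_k\pi_lf^2\ge c\|f\|^2, \tag{13}$$
and (12) yields $\|\bar h\|\asymp\|h\|_*$.

Next, $\bar h-h=\sum_k(\mathbf 1_{Z=k}-\tau_k)F_k$, where $F_k=\sum_jf_{kj}\mathrm{He}_j(\xi_k)$. Gaussian hypercontractivity, $\|\mathrm{He}_j\|_4\le3^{j/2}\sqrt{j!}$, gives $\|\mathbf 1_{Z=k}F_k\|_4\le C3^K\|h\|_*$. Hence
$$\mathbb E(\mathbf 1_{Z=k}-\tau_k)^2F_k^2=\mathbb E\,\mathbf 1_{Z=k}(1-\tau_k)F_k^2\le C9^K\{\mathbb E(1-\tau_Z)\}^{1/2}\|h\|_*^2.$$
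For small $c_0$ we conclude that
$$\|h\|\asymp\|h\|_*,\qquad|\langle h,h'\rangle-\langle\bar h,\bar h'\rangle|\le C\sqrt{c_0}\,\|h\|_*\|h'\|_*. \tag{14}$$

**Step 2: Decomposition of the fit.** Suppose $\widehat G_N$ has the fixed budget. Put $\widehat Q_k=\sqrt NQ_k$ and $\nu=\sum_k\operatorname{tr}\widehat Q_k$. Then
$$\widehat h=\ell+e_0+e_1+\sum_k\Lambda_k[q_{\widehat Q_k}],\qquad\ell\in\mathcal L.$$
Here $e_0$ collects the terms $z^j$ with $3\le j\le2M_k$ and lies in a space $\mathcal E_0$ of dimension $2m$. The term $e_1$ collects the terms $x_lz^{M_k+1}$ with $M_k\ge2$ and lies in a space $\mathcal E_1$ of dimension at most $K_0D$.

For symmetric $A$, the function $X^\top AX-\operatorname{tr}A$ is orthogonal to affine functions and has squared norm
$$2\sum_{i\ne j}A_{ij}^2+\tfrac45\sum_iA_{ii}^2\asymp\|A\|_F^2.$$
The Frobenius norm of a positive semidefinite block matrix is at most the sum of those of its diagonal blocks. Also, the ranks of the $\widehat Q_k$ sum to at most $2m$, so $\sum_k\|\widehat Q_k\|_F^2\ge\nu^2/(2m)$.

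Let $\Pi^\perp=\mathrm{Id}-\Pi_{\mathcal L}$. By (14), distances to $\mathcal L$ are comparable in the two norms. Thus, for $k\ne k_*$,
$$\|\Pi^\perp\Lambda_k[x^\top Ax]\|\asymp\|A\|_F,\qquad\|\Pi^\perp\widehat h\|^2\ge c_2\Big(\|e_0\|_*^2+\|e_1\|_*^2+\frac{\nu^2}{m}\Big). \tag{15}$$

**Step 3: Gaussian estimates.** We use standard net, comparison and concentration bounds (Vershynin, 2018, Chapters 4, 5 and 7). Fix a small constant $\alpha>0$. For large $D$, the following hold with probability at least $1-e^{-cD}$.

(i) $\|\Pi_{\mathcal T}W\|^2\asymp D$ and $\|\Pi_{\mathcal L}W\|^2\le CmD$.

(ii) $\langle W,\Pi^\perp e\rangle\le\alpha\sqrt{mD}\,\|e\|_*$ on $\mathcal E_0$, and $\langle W,\Pi^\perp e\rangle\le C\sqrt D\,\|e\|_*$ on $\mathcal E_1$.

(iii) $\langle W,\Pi^\perp\Lambda_k[q_Q]\rangle\le C\sqrt D\operatorname{tr}Q$ for all $k\ne k_*$ and $Q\succeq0$.

(iv) Let $k$ maximize $M_k$, and put $r=M_k-1\ge m/K_0$. Some orthogonal projector $P$ of rank $r$ satisfies $\langle W,\Pi^\perp\Lambda_k[x^\top Px]\rangle\ge cr\sqrt D$.

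Claims (i) and (ii) are chi-square tail bounds. In (iii), the left side is $\operatorname{tr}(\Xi Q)$ for a symmetric Gaussian matrix $\Xi$ with $\operatorname{Var}(v^\top\Xi v)\le C$ on unit vectors. A $1/4$-net of size $9^{2D}$ gives $\|\Xi\|_{\rm op}\le C\sqrt D$.

For (iv), use (15) and the Sudakov–Fernique inequality. The expected supremum over $P$ is at least a constant times the expected sum of the $r$ largest eigenvalues of a $D\times D$ Gaussian orthogonal ensemble matrix. Since $r\le D/2$, the average of these eigenvalues is at least the average of the largest $\lfloor D/2\rfloor$. The latter has order $\sqrt D$ by the semicircle law. The supremum is $C\sqrt r$-Lipschitz in $W$, so Gaussian concentration proves (iv).

There are at most $(K_0+D)^{K_0}$ budgets, so these claims hold for all of them at once after decreasing $c$. Relaxing the constants makes the event open. By the portmanteau theorem, it holds for $W_N$ with probability at least $1-e^{-cD}-o(1)$. We work on this event from now on.

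**Step 4: The total trace.** In (10), take
$$h=\Pi_{\mathcal L}W_N+c'\sqrt D\,\Pi^\perp\Lambda_k[x^\top Px],$$
with $P$ from (iv) and a small constant $c'>0$. This direction has the form required by Lemma 3. By (iv) and (15),
$$J(\widehat h)\ge\|\Pi_{\mathcal L}W_N\|^2+c_1mD. \tag{16}$$
On the other hand, (ii) and (iii) give
$$\langle W_N,\Pi^\perp\widehat h\rangle\le\alpha\sqrt{mD}\,\|e_0\|_*+C\sqrt D\,(\|e_1\|_*+\nu). \tag{17}$$
Together with (i) and (15), this yields $J(\widehat h)\le C\sqrt{mD}\,\|\widehat h\|-\|\widehat h\|^2$. Comparing with (16), and using (15) again,
$$\|\widehat h\|^2\asymp mD,\qquad\nu\le Cm\sqrt D. \tag{18}$$

For the lower bound on $\nu$, note that
$$J(\widehat h)\le\|\Pi_{\mathcal L}W_N\|^2+2\langle W_N,\Pi^\perp\widehat h\rangle-\|\Pi^\perp\widehat h\|^2.$$
Choose $\alpha^2\le c_1c_2/2$. Combining (15)–(17) and maximizing over $\|e_0\|_*$ gives
$$\tfrac12c_1mD+c_2\|e_1\|_*^2\le C\sqrt D\,(\|e_1\|_*+\nu). \tag{19}$$
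Hence $\frac12c_1mD\le C\sqrt D\,\nu+C'D$. This proves $\nu\ge cm\sqrt D$ once $m$ exceeds a constant $m_0$.

Now let $m\le m_0$. Up to $o_P(N^{-1/2})$, the vector $B_{k,M_k+1}$ equals $\sum_iw_iv_i\,[z^{M_k}]e^{\beta_iz+s_iz^2/2}$, where $[z^j]$ extracts a coefficient. By (3), Cauchy–Schwarz and (18),
$$\|e_1\|_*\le C(\nu\|e_0\|_*)^{1/2}+o_P(1)\le C\nu^{1/2}D^{1/4}+o_P(1).$$
The constant involves only the finitely many pairs $(K,R_K)$ with $m\le m_0$. Then (19) gives $c\sqrt D\le\nu+C\nu^{1/2}D^{1/4}$, so $\nu\ge c'\sqrt D$. In all cases,
$$\nu\asymp m\sqrt D. \tag{20}$$

**Step 5: From the trace to the bias.** The terms of $\widehat g$ other than the $q_{\widehat Q_k}$ form an orthogonal component of $\widehat h$ in the norm $\|\cdot\|_*$. Their norm is thus at most $C\sqrt{mD}$. The quadratic terms have norm at most $C\nu$. With $d=\Pi_{\mathcal T}\widehat g$, we get
$$\|d\|_*\le C\|\widehat g\|_*\le Cm\sqrt D. \tag{21}$$

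Take the test direction $\phi=\sum_{k\ne k_*}\Lambda_k[1+z^2]\in\mathcal T$. For any $h\in\mathcal H$,
$$\langle\bar h,\bar\phi\rangle=\sum_{k\ne k_*}\mathbb E\{\pi_k\pi_{k_*}f_{k0}+2\pi_kf_{k2}\}. \tag{22}$$
For $h=\widehat g$, the function $f_{k0}$ is the quadratic form of the first diagonal block of $\widehat Q_k$. The function $f_{k2}$ is that of the second block plus the linear term $\sqrt NB_{k2}^\top x$.

Both blocks are positive semidefinite. Applying (13) to their eigenvectors shows that they contribute at least $c\nu$ to (22). The linear terms contribute at most $Cc_0m\sqrt D$ in absolute value, because $\sqrt N\|B_{k2}\|\le C\sqrt{mD}$ and
$$\|\mathbb E\pi_kX\|\le(\operatorname{Var}\pi_k)^{1/2}\le C\max_l\|\omega_{1l}^0\|\le Cc_0\sqrt m.$$
Since $\langle d,\phi\rangle=\langle\widehat g,\phi\rangle$, two applications of (14), together with (20) and (21), give
$$\langle\bar d,\bar\phi\rangle\ge c\nu-C(c_0+\sqrt{c_0})\,m\sqrt D\ge c'm\sqrt D \tag{23}$$
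for sufficiently small $c_0$.

Let $\dot\Psi(\Delta^\top S)$ be the derivative of $\Psi$ at $\vartheta_0$ in direction $\Delta$. On $\mathcal T$, its coordinates are
$$\dot{\bar\pi}_k=\mathbb E\pi_k\Big(f_{k0}-\sum_l\pi_lf_{l0}\Big),\qquad\dot\sigma_k/\sigma_k^0=2f_{k2}.$$
Hence $\|\dot\Psi(h)\|\le C\|h\|$ on $\mathcal T$. Moreover, on $\mathcal T$ the expression (22) equals $\sum_{k\ne k_*}(\dot{\bar\pi}_k+\bar\pi_k\dot\sigma_k/\sigma_k^0)$. So (23) implies $\|\dot\Psi(d)\|\ge c_3m\sqrt D$.

**Step 6: Conclusion.** The limit law for the exact fit is that of $\dot\Psi(\Pi_{\mathcal T}W)$. This is a Gaussian vector of dimension $2K_0$ with covariance of norm at most $C$. Outside an event of probability $e^{-cD}$, its norm is below $c_3\sqrt D/2$. Therefore
$$\tfrac12c_3m\sqrt D\le\|\dot\Psi(\Pi_{\mathcal T}W_N-d)\|\le C\|\Pi_{\mathcal T}W_N-d\|\le C'm\sqrt D.$$
By (11) and the delta method, this bounds the fourth ratio.

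By Lemma 2 and (11), the KL errors of the exact, over-fitted and merged estimators, multiplied by $2N$, equal
$$\|\Pi_{\mathcal T}W_N\|^2,\qquad\|\widehat h\|^2,\qquad\|\Pi_{\mathcal T}W_N-d\|^2$$
up to $o_P(1)$. These have orders $D$, $mD$ and $m^2D$, by (i), (18) and the preceding bounds. ∎

### B.3 Proof of Theorem 3

The formulas (2) commute with shifts and with (6). Lemma 2 and the equivalence of norms on $\mathcal H$ give
$$\|\vartheta(G)-\vartheta_0\|\le C\|h(G)\|\asymp\mathbb E|p_G/p_0-1|.$$
So (2) is unit-free and stable.

Now take any rule with both properties and any family of atoms. Let $(d_0,d_1,d_a,d_b,d_\sigma)$ be the difference between its output and that of (2). Apply (6) with $(\lambda_1,\lambda_2)=(\lambda^{3/2},\lambda)$, and then shift the family so that (2) returns the first true atom. Adjoin the other true atoms to obtain $G_\lambda$. For small $\lambda$, this measure belongs to some $\mathcal O_{\mathbf M}$ with a fixed $R$.

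We have $\vartheta(G_\lambda)=\vartheta_0$ and
$$A_{1j}=O(\lambda^j),\qquad B_{1j}=O(\lambda^{j+3/2}),\qquad\operatorname{tr}Q_1=O(\lambda^3).$$
Thus the density error is $O(\lambda^3)$. By equivariance, the error of the given rule is
$$(d_0,\ \lambda^{3/2}d_1,\ \lambda^{5/2}d_a,\ \lambda d_b,\ \lambda^2d_\sigma).$$
The other atoms are unchanged, so no common gate translation can absorb this error. Every exponent is below three, and stability forces all five differences to vanish. ∎

### B.4 Proof of Theorem 4

Since $\int S_\vartheta p_\vartheta\,dy=0$, we may replace $p_{\widehat G_N}$ in (7) by $p_{\widehat G_N}-p_{\widehat\vartheta^{\rm m}}$. Scores and their parameter derivatives grow at most polynomially in $y$. By (8) and Theorem 1, the average in (7) therefore equals
$$\frac1N\sum_n\int S(X_n,y)\,g(\widehat G_N)(X_n,y)\,p_0(y\mid X_n)\,dy+o_P(N^{-1/2}).$$
The function $g(\widehat G_N)$ has $O_P(N^{-1/2})$ coordinates in a fixed basis of $\mathcal H$. The law of large numbers, applied to each basis function, turns this expression into $\langle S,g(\widehat G_N)\rangle+o_P(N^{-1/2})$. Since $\widehat I\to I$ in probability, the correction cancels the middle term of (5). ∎
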